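# The Price of Unknown Heteroscedasticity for Model Averaging and Matching: Minimax Rates for Linear Treatment Effects with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much heteroscedasticity an estimator of conditional average treatment effects can tolerate. The errors are Gaussian with unobserved unit-level variances. Among $n$ units, each treatment group is only required to contain, on average, $m$ units of variance at most one, where $n^{1/4}\le m\le n/8$. We assume bounded outcome regressions of Hölder smoothness $s\le1$ in $p$ covariates, overlap at every noise level, and an effect in a fixed finite-dimensional space of Lipschitz functions. With $N=(m^4/n)^{1/3}$ and $\gamma=p/s$, the minimax error is, up to constants,
$$\max\{N^{-1/2},\ N^{-5/(6+2\gamma)},\ (mN)^{-1/(2+\gamma)}\}.$$
The lower bound holds even in a randomized experiment. A matching criterion for model averaging attains the rate without knowing $m$.

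**Keywords:** Heteroscedasticity; Matching; Minimax lower bound; Model averaging; Treatment effects

## 1. Introduction

Choosing among models for the conditional average treatment effect (CATE) is difficult because no individual effect is observed. Rolling and Yang (2014) addressed this by matching treated and control units within cells of the covariate space. Zhao et al. (2023) obtained asymptotically optimal model averaging weights under homoscedasticity. Shi, Zhang and Zhong (2023) gave every unit its own variance under each treatment. They proved asymptotic optimality of matched jackknife weights, and consistency of the weights and the estimator when some candidate is correct. Their candidates and criterion use least squares and are therefore sensitive to the noisiest units. This leaves open how unequal the variances may be, and what rate is then possible.

Two other lines of work are relevant. Minimax rates for causal parameters with rough nuisance functions were developed by Robins et al. (2008, 2009), Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). Lan and Syrgkanis (2024) proved oracle inequalities for CATE aggregation with bounded pseudo-outcomes. Separately, Chierichetti et al. (2014) studied the estimation of a common mean from observations with unknown variances. When $m\gtrsim n^{1/4}$ of the variances are at most one, Liang and Yuan (2020) found the lower bound $(n/m^4)^{1/6}=N^{-1/2}$. Compton and Valiant (2024) attained it up to logarithms, Han, Shetty and Shkrob (2026) gave an empirical Bayes treatment, and Compton and Schramm (2026) studied linear regression. To our knowledge, the rate for a treatment effect with both unknown variances and a nonparametric baseline has not been determined.

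In this paper, we determine that rate under the assumptions listed in the abstract. For $p>2s$, it cannot be obtained by substituting the effective sample size $N$ into the usual matching rate. Moreover, if the variances have no upper bound, randomizing the treatment does not improve it. The reason is that the precise units form a selected subsample, and randomization does not control this selection. The rate is also the critical separation between correct and incorrect CATE models for consistency of weights.

Section 2 presents the model, the criterion and the results. Section 3 works out two examples. All proofs are in the supplementary section that follows.

## 2. Methodology

### 2.1 Model Framework

We observe $n$ independent copies of $(\mathbf u,T,Y)$, where $T\in\{t,c\}$ and
$$Y=f_T(\mathbf u)+\sigma Z. \tag{1}$$
Here $Z$ is standard normal and independent of $(\mathbf u,T,\sigma)$. The scale $\sigma\ge0$ is unobserved, and its law may depend on $(\mathbf u,T)$. Under unconfoundedness, the CATE is $\Delta=f_t-f_c$. One can write $\sigma_i$ as a function of $(\mathbf u_i,T_i)$ and an independent label of unit $i$. Given the labels, (1) is the model of Shi, Zhang and Zhong (2023) with Gaussian errors.

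Fix $p\ge1$, $s\in(0,1]$ and $\kappa>1$. Let $\mathcal P$ be the class of laws with $\mathbf u\in[0,1]^p$ that satisfy the following conditions for both groups $g\in\{t,c\}$.

**Condition 1.** $|f_g|\le1$ and $|f_g(\mathbf u)-f_g(\mathbf u')|\le|\mathbf u-\mathbf u'|^s$.

**Condition 2.** $nP(T=g,\ \sigma\le1)\ge m$.

**Condition 3.** For every $\tau\ge1$, the density of $\mathbf u$ given $\{T=g,\ \sigma\le\tau\}$ lies in $[1/\kappa,\kappa]$.

We call a unit *precise* if $\sigma\le1$. When all units are precise, Condition 3 is the usual overlap and density condition. In general, it prevents the units below a given noise level from being confined to part of the covariate space.

For $\bar\sigma\in[1,\infty]$, let $\mathcal P_{\rm rand}(\bar\sigma)\subset\mathcal P$ consist of the randomized experiments in which $\mathbf u$ is uniform, $T$ is a fair coin independent of $\mathbf u$, and $\sigma\le\bar\sigma$.

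The candidate models are subspaces $\mathcal V_1,\dots,\mathcal V_K$ of a fixed nonzero finite-dimensional space $\mathcal V$ of Lipschitz functions. Model $k$ is *correct* if $\Delta\in\mathcal V_k$. This leaves $f_c$ nonparametric, which is the situation that calls for matching. For candidate estimators $\hat\Delta^k\in\mathcal V_k$ and weights $\mathbf w$ in the simplex, put
$$\hat\Delta(\mathbf w)=\sum_{k=1}^Kw_k\hat\Delta^k,\qquad L(\mathbf w)=\|\hat\Delta(\mathbf w)-\Delta\|^2,$$
where the norm is that of $L^2([0,1]^p)$. Finally, define
$$\gamma=\frac ps,\qquad N=\Big(\frac{m^4}{n}\Big)^{1/3},\qquad \rho=\max\Big\{N^{-1/2},\ N^{-5/(6+2\gamma)},\ (mN)^{-1/(2+\gamma)}\Big\}. \tag{2}$$
Note that $N\le m$ and $N^{3/2}=m^2/\sqrt n$. If $N\ge1$ and $\gamma\le2$, then $\rho=N^{-1/2}$.

### 2.2 Weights Choice Criterion

We use the redescending score $\psi_a(y)=ye^{-y^2/(2a^2)}$ (Holland and Welsch, 1977), with scale $a\in\mathcal A=\{4,8,16,\dots\}$. Fix $\alpha\in(0,1)$ and let $\lambda=\alpha^{-1/2}$. Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. Ties and degenerate cases are resolved by any fixed rule.

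*Step 1: scales.* Summing over group $g$ in the first part, compute
$$\hat S_g(a)=\sum_i\psi_a'(Y_i),\qquad \hat V_g(a)=\sum_ie^{-Y_i^2/(2a^2)},\qquad \hat I_g(a)=\frac{\max\{\hat S_g(a),0\}^2}{a^2\{\hat V_g(a)+\lambda^2a^2\}}.$$
Let $\hat a_g$ maximize $\hat I_g$. Choose $a,b\in\mathcal A$ and $h$ with $1/h\in\mathbb N$ to minimize
$$\hat{\mathcal E}(a,b,h)=h^{2s}+\frac1{\hat I_t(a)}+\frac1{\hat I_c(b)}+\frac1{\hat I_t(a)\hat I_c(b)\min(a,b)^2h^p}. \tag{3}$$

*Step 2: pilot.* Partition the cube into cells of side $H_g=1/\lceil\hat I_g(\hat a_g)^{1/(2s+p)}\rceil$. On each cell, let $\hat f_g$ be the value $\theta\in[-1,1]$ minimizing $|\sum_i\psi_{\hat a_g}(Y_i-\theta)|$. The sum runs over the units of group $g$ in that cell and in the second part.

*Step 3: matching.* In the third part, use $\psi=\psi_a$ for treated units and $\psi=\psi_b$ for controls, and set
$$B_i=\psi'\big(Y_i-\hat f_{T_i}(\mathbf u_i)\big),\qquad A_i=\psi\big(Y_i-\hat f_{T_i}(\mathbf u_i)\big)+\hat f_{T_i}(\mathbf u_i)B_i.$$
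Partition the cube into cells of side $h$. Summing over all treated $i$ and controls $j$ that share a cell, define
$$\mathrm{CV}(d)=\sum_{(i,j)}\big\{B_iB_j\,d(\mathbf u_i)^2-2(A_iB_j-B_iA_j)\,d(\mathbf u_i)\big\},\qquad \hat{\mathbf w}=\arg\min_{\mathbf w}\mathrm{CV}(\hat\Delta(\mathbf w)). \tag{4}$$
With $\psi(y)=y$, this would be least squares on the matched differences $Y_i-Y_j$. As in Robins et al. (2008), the cells may be so small that most contain no pair.

### 2.3 Minimax Properties

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,s,\kappa,\alpha,\mathcal V$ and the fixed functions in each statement.

**Theorem 1 (Lower bound).** *Let $n^{1/4}\le m\le n/8$, $\bar\sigma\in[1,\infty]$ and $r=\min(\rho,\bar\sigma/\sqrt n)$. Fix Lipschitz functions $d_1,d_2$ and $\alpha\in(0,1)$. There are a constant $\varepsilon>0$ and two priors on $\mathcal P_{\rm rand}(\bar\sigma)$ such that $\Delta=\varepsilon rd_k$ under the $k$-th prior, and the two induced laws of the data are within total variation distance $\alpha$.*

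Informally, in the least favorable experiment with $r>N^{-1/2}$, the treated group carries the information of $N$ precise units. The control group carries that of $J=\min(m,N^{3/2}r)$ precise units. Selection hides an effect of size $r$ except when such units from the two groups lie within distance $r^{1/s}$. There are effectively $NJr^\gamma$ such pairs, and solving $NJr^{2+\gamma}=1$ gives the last two terms of (2).

**Theorem 2 (Oracle inequality).** *There are constants $C$ and $N_0$ such that, if $N\ge N_0$, the following holds with probability at least $1-\alpha$ under every law in $\mathcal P$. Simultaneously for all nonempty closed $\mathcal C\subset\mathcal V$, every minimizer $\hat d$ of $\mathrm{CV}$ over $\mathcal C$ satisfies*
$$\|\hat d-\Delta\|\le C\inf_{d\in\mathcal C}\|d-\Delta\|+C\rho.$$
*In particular, $L(\hat{\mathbf w})\le2C^2\{\inf_{\mathbf w}L(\mathbf w)+\rho^2\}$.*

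No model needs to be correct, and the candidates may depend on the whole sample. We do not claim a leading constant of one. The remainder cannot be made $o(\rho^2)$ for any leading constant, as one sees by using the two effects in Theorem 1 as candidates.

Define the *minimax error* of a class as the infimum of all $x$ for which some estimator satisfies $P(\|\hat\Delta-\Delta\|>x)\le1/4$ throughout the class.

**Corollary 1 (Rate of the estimator).** *Let $n^{1/4}\le m\le n/8$, and restrict attention to laws with $\Delta\in\mathcal V$. The minimax error is of order $\rho$ over $\mathcal P$, and of order $\min(\rho,\bar\sigma/\sqrt n)$ over $\mathcal P_{\rm rand}(\bar\sigma)$.*

The classes grow as $m$ decreases, so uniformly consistent estimation over $\mathcal P$ with $\Delta\in\mathcal V$ is possible exactly when $m/n^{1/4}\to\infty$. In a randomized experiment, separate least squares fits in the two groups attain $\bar\sigma/\sqrt n$. Hence either those fits are already rate optimal, or the experiment has the same minimax rate as an observational study.

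Let $\hat w_\Delta$ denote the total weight on correct models.

**Corollary 2 (Consistency of weights).**

*(i) Let $N\ge N_0$, let each $\hat\Delta^k$ minimize $\mathrm{CV}$ over $\mathcal V_k$, and suppose that some but not all models are correct. Let $\hat\xi$ be the distance from $\Delta$ to the convex hull of the incorrect candidates. Under every law in $\mathcal P$, with probability at least $1-\alpha$, we have $(1-\hat w_\Delta)\hat\xi\le2C\rho$.*

*(ii) Let $n^{1/4}\le m\le n/8$, and take two distinct one-dimensional models. For every weighting rule there is a law in $\mathcal P_{\rm rand}(\infty)$ under which one model is correct, the other is at distance $\gtrsim\rho$ from $\Delta$, and $P(\hat w_\Delta\le1/2)\ge3/8$.*

The construction behind the last two terms of (2) uses a nonlinear baseline and different noise laws in the two groups. The next result shows that the second feature is necessary in a randomized experiment with a constant effect.

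**Theorem 3 (Common noise law).** *Let $n^{1/4}\le m\le n/8$. Consider the laws in $\mathcal P_{\rm rand}(\infty)$ for which $\Delta$ is constant and $\sigma$ is independent of $T$ given $\mathbf u$. The minimax error over this class is of order $N^{-1/2}$, for every $p$ and $s$.*

## 3. Examples

Both examples concern a randomized experiment under Conditions 1–3, with a constant effect, $p=4$ and $s=1$.

**Example 1.** The simulations of Shi, Zhang and Zhong (2023) include a design with the same variances in both groups and a design with different variances. In our model, with no upper bound on the variances, this distinction changes the minimax exponent.

| $m$ | Same noise law (Theorem 3) | Different noise laws (Corollary 1) |
|---|---|---|
| $n^{1/4}$ | $1$ | $1$ |
| $n^{1/2}$ | $n^{-1/6}$ | $n^{-5/42}$ |
| $n^{8/11}$ | $n^{-7/22}$ | $n^{-5/22}$ |
| $n/8$ | $n^{-1/2}$ | $n^{-1/3}$ |

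The last column is $(n/m^4)^{5/42}$ for $m\le n^{8/11}$ and $(n/m^7)^{1/18}$ for larger $m$.

**Example 2.** Let $m=n/8$ and $\sigma\le\bar\sigma$. The minimax error is of order $\min(\bar\sigma n^{-1/2},n^{-1/3})$. No method improves on the rate of least squares until $\bar\sigma$ exceeds $n^{1/6}$, although a quarter of each group is precise. Beyond that point, criterion (4) keeps the error at order $n^{-1/3}$ however large the other variances become.

## Supplementary: Proofs

### S1. Proof of Theorem 1

We use the two-component noise mixtures of Chierichetti et al. (2014) and Liang and Yuan (2020). Correlating nuisance functions over small cells follows Robins et al. (2009), and moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) use related moment identities for a rough design density.

Put $\pi=2m/n\le1/4$, $\delta=\varepsilon r$ and $\tau_c=r\sqrt n$. Since $n^{-1/2}\le N^{-1/2}\le\rho\le1$, we have $r\le1$ and $1\le\tau_c\le\bar\sigma$. The implied constants below do not depend on $\varepsilon$, which is taken sufficiently small.

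Let $\phi_\tau$ be the centered normal density with standard deviation $\tau$, and write
$$\mathsf p_{Q,\tau}=\pi Q\phi_1+(1-\pi Q)\phi_\tau,\qquad \chi(\tau)=\min(\pi,\pi^2\tau).$$

**Lemma 1.** *Let $\tau\ge1$, $Q\in[0,2]$, $Q'\in[1,2]$ and $|z|\le1$. Let $\mathcal T_R(y,z)$ be the Taylor polynomial of degree $R\ge0$ of $z\mapsto\mathsf p_{Q,\tau}(y-z)$ at zero. Then*
$$\int\frac{(\mathsf p_{Q,\tau}-\mathsf p_{Q',\tau})^2}{\mathsf p_{Q',\tau}}\lesssim\chi(\tau),\qquad \int\frac{\{\mathsf p_{Q,\tau}(y-z)-\mathcal T_R(y,z)\}^2}{\mathsf p_{Q',\tau}(y)}\,dy\lesssim z^{2R+2}\{Q^2\chi(\tau)+\tau^{-2}\}.$$

*Proof.* We have $\mathsf p_{Q',\tau}\ge\pi\phi_1+\phi_\tau/2$ and $\phi_\tau\ge\phi_1/\tau$. Hence, for any functions $F_1,F_2$,
$$\int\frac{(\pi F_1+F_2)^2}{\mathsf p_{Q',\tau}}\lesssim\chi(\tau)\int\frac{F_1^2}{\phi_1}+\int\frac{F_2^2}{\phi_\tau}.$$
The first claim follows because $\pi^2\le\chi(\tau)$. By orthogonality of the Hermite polynomials, the Taylor remainder $F$ of $\phi_\tau(y-z)$ satisfies
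$$\int F^2/\phi_\tau=\sum_{l>R}(z/\tau)^{2l}/l!\lesssim z^{2R+2}/\tau^2.$$
Applying this at the scales $1$ and $\tau$ gives the second claim. ∎

**Case A: $r\le N^{-1/2}$.** Give both groups the error density $\mathsf p_{1,\tau_c}$, and let $f_c=0$ and $f_t=\delta d_k$. These laws belong to $\mathcal P_{\rm rand}(\bar\sigma)$. By Lemma 1 with $R=0$, the squared Hellinger distance between either sample law and the sample law with $f_t=0$ is at most a constant times
$$n\delta^2(\pi^2\tau_c+\tau_c^{-2})=\varepsilon^2(4N^{3/2}r^3+1)\le5\varepsilon^2.$$
This proves the theorem in this case.

**Case B: $r>N^{-1/2}$.** Now $\gamma>2$, and $\rho$ is the larger of the last two terms in (2). Therefore $N\min(m,N^{3/2}\rho)\rho^{2+\gamma}=1$. Set
$$\tau_t=\sqrt{n/N}\in[1,\tau_c],\qquad h=1/\lceil r^{-1/s}\rceil,\qquad J=\min(m,N^{3/2}r),\qquad\eta=Jh^p.$$
Then $N\le J\le N^{3/2}$ and $r\le\rho\le N^{-2/(2+\gamma)}$. Also,
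$$\eta\le(N\rho^2)^{-1}\le N^{-(\gamma-2)/(\gamma+3)}\le1.$$
Fix an integer $R\ge\max\{\gamma,\ 3(\gamma+3)/(2\gamma-4)\}$. The preceding inequalities give
$$Nr^2\eta\le1,\qquad J\eta^R\le1,\qquad Nr^{2R+2}\le1. \tag{5}$$
Direct substitution gives
$$n\{\chi(\tau_t)+\tau_t^{-2}\}\lesssim N,\qquad n\chi(\tau_c)\lesssim J,\qquad n\delta^2\tau_c^{-2}=\varepsilon^2. \tag{6}$$

*Step 1: two local priors.* Let $\mu$ be uniform on $R+1$ fixed points of $[1,\min(\kappa,2)^{1/2^p}]$, one of which is $1$. Let $\nu$ be uniform on $\{0,M,\dots,RM\}$. Lagrange interpolation gives signed measures $\mu_*$ and $\nu_*$ on the same respective supports such that, for every polynomial $F$ of degree at most $R$,
$$\int F\,d\mu_*=F(0),\qquad\int F(x+1)\,d\nu_*(x)=\int F\,d\nu. \tag{7}$$
Both have total mass one. If $\ell_0,\dots,\ell_R$ are the Lagrange polynomials for the nodes $0,\dots,R$, then
$$\nu_*(\{lM\})=\frac1{R+1}\sum_{i=0}^R\ell_l(i-1/M).$$
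Thus $\nu_*(\{lM\})\to1/(R+1)$ as $M\to\infty$. For a large fixed $M$, both
$$\Pi_0=\mu\otimes\nu\qquad\text{and}\qquad\Pi_1=\mu\otimes\nu+\mu_*\otimes(\nu_*-\nu)$$
are therefore probability laws for a pair $(q,x)$. The $x$-marginal of $\Pi_1$ is $\nu_*$.

*Step 2: the global priors.* For $j\in\{0,\dots,1/h\}^p$, let
$$\Lambda_j(\mathbf u)=\prod_{l=1}^p(1-|u_l/h-j_l|)_+,\qquad E_j=\{\mathbf u\in[0,1]^p:\Lambda_j(\mathbf u)>0\}.$$
The functions $\Lambda_j$ sum to one. Reducing $j$ modulo $2$ divides the indices into $2^p$ classes, and the sets $E_j$ within a class are disjoint.

Given an index set $\mathcal J$, draw the pairs $(q_j,x_j)$ independently, from $\Pi_1$ if $j\in\mathcal J$ and from $\Pi_0$ otherwise. With $d=d_2-d_1$, put
$$f_c=\delta d\sum_jx_j\Lambda_j,\qquad f_t=f_c+\delta d_1+\delta d\sum_{j\in\mathcal J}\Lambda_j,\qquad Q(\mathbf u)=\prod_{j:\,\mathbf u\in E_j}q_j.$$
Treated units have error density $\mathsf p_{1,\tau_t}$, and controls have error density $\mathsf p_{Q(\mathbf u),\tau_c}$.

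Since $1\le Q\le\min(\kappa,2)$, Conditions 2 and 3 hold. The functions $f_g$ have supremum $O(\delta)$ and Lipschitz constant $O(\delta/h)$. Their Hölder constant is therefore $O(\delta h^{-s})=O(\varepsilon)$, and Condition 1 holds.

The empty set $\mathcal J$ gives $\Delta=\delta d_1$, and the full set gives $\Delta=\delta d_2$. We pass from one to the other by adding one class at a time. It suffices to show that each addition changes the law of the data by $O(\varepsilon)$ in Hellinger distance.

*Step 3: reduction to one block.* Reveal the pairs $(q_j,x_j)$ outside the class being added. Reveal also which block $E_j$ of that class, if any, contains each unit. This information has the same law before and after the addition, and revealing it cannot decrease the distance. Conditionally on it, the blocks are independent, and the law of the remaining units does not change.

Fix a block $E_j$ and subtract the known part of the mean from each response. On this block $Q=qQ_j$, where $Q_j(\mathbf u)\ge1$ is known. The remaining control mean is $\delta d\Lambda_jx$. The remaining treated mean is $\delta d\Lambda_jx$ before the addition and $\delta d\Lambda_j(x+1)$ after it.

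Let $P_0$ be the law of one observation in the block, before the addition, when $(q,x)=(1,0)$. The likelihood ratios relative to $P_0$ have the forms
$$1+G_c(q,x)+G_t(x)\qquad\text{and}\qquad1+G_c(q,x)+G_t(x+1),$$
where $G_g$ is supported on group $g$ and has $P_0$-mean zero. The function $G_c$ is affine in $q$, and the same formula defines it at $q=0$.

In this proof only, use the norm $\|G\|^2=n\,\mathrm{vol}(E_j)\int G^2dP_0$ and its tensor powers. Lemma 1 and (6) give
$$\|G_t\|^2\lesssim\delta^2Nh^p\le\eta,\qquad\|G_c\|^2\lesssim\eta,\qquad\|G_c(q,x)-G_c(q,0)\|^2\lesssim q^2\delta^2\eta+\varepsilon^2h^p. \tag{8}$$
Define
$$\Theta_l=\int\{G_c(q,x)+G_t(x+1)\}^{\otimes l}d\Pi_1-\int\{G_c(q,x)+G_t(x)\}^{\otimes l}d\Pi_0.$$

Suppose that the block contains $n_j$ units. The mixture before the addition is at least $(R+1)^{-2}P_0^{\otimes n_j}$. The squared Hellinger distance is therefore at most $(R+1)^2$ times the squared $L^2(P_0^{\otimes n_j})$ distance between the two mixture likelihood ratios.

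Expand these ratios over subsets of the units. Terms from different subsets are orthogonal, and $\mathrm E\binom{n_j}{l}\le\{n\,\mathrm{vol}(E_j)\}^l/l!$. Hence the expected squared Hellinger distance for the block is at most a constant times
$$\sum_{l\ge1}\|\Theta_l\|^2/l!. \tag{9}$$

*Step 4: cancellation.* We use the telescoping bound
$$\|G^{\otimes l}-\tilde G^{\otimes l}\|\le l\max(\|G\|,\|\tilde G\|)^{l-1}\|G-\tilde G\|.$$
Since $\nu_*-\nu$ has mass zero, the part of $\Theta_l$ involving only controls is
$$\Theta_l^c=\iint\{G_c(q,x)^{\otimes l}-G_c(q,0)^{\otimes l}\}\,d\mu_*(q)\,d(\nu_*-\nu)(x).$$
The integrand is a polynomial of degree at most $l$ in $q$. For $l\le R$, identity (7) evaluates it at $q=0$, where no control is precise. By (8),
$$\|\Theta_l^c\|^2\lesssim l^2(C\eta)^{l-1}\{\varepsilon^2h^p+\delta^2\eta\,\mathbf 1(l>R)\}.$$
For the other terms, (8) gives
$$\|\Theta_l-\Theta_l^c\|^2\lesssim l^2(C\eta)^{l-1}\delta^2Nh^p\qquad(l\ge2).$$
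Finally,
$$\Theta_1-\Theta_1^c=\int G_t(x+1)\,d\nu_*-\int G_t(x)\,d\nu.$$
Its Taylor terms up to degree $R$ cancel by (7). By Lemma 1, its squared norm is $O(\delta^{2R+2}Nh^p)$.

Insert these bounds in (9), use $\eta\le1$, and sum over the $O(h^{-p})$ blocks. The squared Hellinger distance for one addition is at most a constant times
$$\varepsilon^2\big(1+J\eta^R+Nr^2\eta+Nr^{2R+2}\big),$$
which is at most $4\varepsilon^2$ by (5). There are $2^p$ additions, so a small $\varepsilon$ completes the proof. ∎

### S2. Proof of Theorem 2

Let $v_a(\sigma)=(1+\sigma^2/a^2)^{-1/2}$, and define
$$S_g(a)=n'\mathrm E[\mathbf 1(T=g)v_a^3],\qquad V_g(a)=n'\mathrm E[\mathbf 1(T=g)v_a],\qquad I_g(a)=\frac{S_g(a)^2}{a^2V_g(a)}.$$
Let $\mathcal E$ be (3) with $I_g$ in place of $\hat I_g$.

For fixed $z$ and $\sigma$, write $\zeta=z^2/(a^2+\sigma^2)$. Gaussian integration and differentiation in $z$ give
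$$\begin{aligned}\mathrm Ee^{-(z+\sigma Z)^2/(2a^2)}&=v_ae^{-\zeta/2},\\ \mathrm E\psi_a(z+\sigma Z)&=v_a^3ze^{-\zeta/2},\\ \mathrm E\psi_a'(z+\sigma Z)&=v_a^3(1-\zeta)e^{-\zeta/2}.\end{aligned} \tag{10}$$
Since $a\ge4$, the factors $e^{-\zeta/2}$ and $(1-\zeta)e^{-\zeta/2}$ lie in $[1/2,1]$ for $|z|\le2$, and in $[1/4,1]$ for $|z|\le3$. The pointwise bounds $\psi_a(y)^2\le a^2e^{-y^2/(2a^2)}$ and $\psi_a'(y)^2\le2e^{-y^2/(2a^2)}$ give
$$\mathrm E\psi_a(z+\sigma Z)^2\le a^2v_a,\qquad\mathrm E\psi_a'(z+\sigma Z)^2\le2v_a. \tag{11}$$

We have $v_a(\sigma)\asymp v_a(\max(\sigma,1))$. Each positive power of the latter is a mixture of the indicators $\mathbf 1(\sigma\le\tau)$ with $\tau\ge1$. Condition 3 therefore gives, for every measurable $E\subset[0,1]^p$,
$$\begin{aligned}n'\mathrm E[\mathbf 1(T=g,\mathbf u\in E)v_a^3]&\asymp S_g(a)\,\mathrm{vol}(E),\\ n'\mathrm E[\mathbf 1(T=g,\mathbf u\in E)v_a]&\asymp V_g(a)\,\mathrm{vol}(E).\end{aligned} \tag{12}$$

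The next lemma shows that suitable scales exist for every pair of noise laws.

**Lemma 2.** *Under Condition 2 with $N\ge1$ and $n\ge3$, we have $I_g^*:=\max_aI_g(a)\gtrsim N$ and $\min\mathcal E\lesssim\rho^2$.*

*Proof.* Fix a group and suppress $g$. Let $D=n'\mathrm E[\mathbf 1(T=g)/\max(\sigma,1)]$. Then $V(a)\le aD$ and $S(4)\gtrsim m$, so
$$I(4)\gtrsim m^2/D. \tag{13}$$

Put $z(a)=S(a)/(aD)$, so that $I(a)\ge z(a)^2D/a$. For each $\sigma$, the smallest $a\in\mathcal A$ with $a\ge\sigma$ satisfies $v_a^3/a\gtrsim1/\max(\sigma,1)$. Hence $\sum_az(a)\gtrsim1$.

Since $S(a)\le n$, the scales $a>C_1n/D$ contribute at most $2/C_1$ to this sum. Take $C_1$ to be a large constant. Over the remaining scales, the numbers $a^{-1/6}+(aD/n)^{1/2}$ have a bounded sum. Thus some scale $a_g$ satisfies $z(a_g)\gtrsim a_g^{-1/6}+(a_gD/n)^{1/2}$, and consequently
$$I_g(a_g)\gtrsim\max\{D_ga_g^{-4/3},\ D_g^2/n\}. \tag{14}$$
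Combining (13) and (14) gives $I_g^*\gtrsim(m^2/D_g)^{2/3}(D_g^2/n)^{1/3}=N$.

Let $J_0=\min(m,N^{3/2}\rho)$. By (2), $N\ge\rho^{-2}$ and $NJ_0\rho^{2+\gamma}\ge1$. With $h=1/\lceil\rho^{-1/s}\rceil$, it suffices to find $a,b$ such that
$$\min\{I_t(a),I_c(b)\}\gtrsim\rho^{-2},\qquad I_t(a)I_c(b)\min(a,b)^2\gtrsim NJ_0. \tag{15}$$

If some $D_g\le\sqrt n/\rho$, then (13) gives $I_g^*\gtrsim N^{3/2}\rho$. The maximizers of $I_t$ and $I_c$ then satisfy (15).

Otherwise, (14) gives $I_g(a_g)\gtrsim\rho^{-2}$ in both groups. By symmetry, assume $a_c\le a_t$. Put $X_1=I_t(a_t)I_c(a_c)a_c^2$ and $X_2=I_t^*I_c^*$. By (13) and (14),
$$X_1\gtrsim\frac{D_t^2D_ca_c^{2/3}}n,\qquad X_2\gtrsim\frac{m^2D_c}{D_ta_c^{4/3}},\qquad X_2\gtrsim\frac{m^4}{D_tD_c}.$$
Raise these inequalities to the powers $2$, $1$ and $3$, and multiply:
$$X_1^2X_2^4\gtrsim m^{14}/n^2=(mN)^6.$$
Hence $\max(X_1,X_2)\gtrsim mN\ge NJ_0$. Either $(a_t,a_c)$ or the pair of maximizers satisfies (15). ∎

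*Step 1: the selected scales.* By (11) and Chebyshev's inequality, all $\hat S_g(a)$ and $\hat V_g(a)$ are within $\lambda a\sqrt{V_g(a)}$ of their means, except with probability at most $6\lambda^{-2}\sum_{a\in\mathcal A}a^{-2}=\alpha/2$. We condition on a first subsample with this property.

By (10),
$$V/2\le\hat V+\lambda a\sqrt V\le\hat V+V/4+\lambda^2a^2.$$
Hence $\hat V+\lambda^2a^2\ge V/4$ and $\hat I^{1/2}\le2I^{1/2}+2\lambda$. Conversely, if $I\ge16\lambda^2$, then $\lambda a\sqrt V\le S/4\le V/4$. In that case $\hat S\ge S/4$ and $\hat V+\lambda^2a^2\le2V$, so $\hat I\ge I/32$.

Thus $\hat I\asymp I$ whenever either exceeds a sufficiently large constant. Since $\rho\to0$ as $N\to\infty$, Lemma 2 shows that, for large $N_0$, the selected values satisfy
$$I_g(\hat a_g)\asymp\hat I_g(\hat a_g)\gtrsim N,\qquad\mathcal E(a,b,h)\lesssim\rho^2. \tag{16}$$

*Step 2: the pilot.* Fix a group and a cell of side $H=H_g$, and evaluate $S,V,I$ at $\hat a_g$. Let $F(\theta)=\sum_i\psi_{\hat a_g}(Y_i-\theta)$ and $\tilde F=F-\mathrm EF$. Then
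$$W:=\sup_{|\theta|\le1}|\tilde F(\theta)|\le|\tilde F(0)|+\int_{-1}^1|\tilde F'(\theta)|\,d\theta.$$

A sum of independent centered variables, each bounded by $2B$ and with total variance $v$, has fourth moment at most $3v^2+4B^2v$. Here $|\psi_{\hat a_g}|\le\hat a_g$, $|\psi'_{\hat a_g}|\le1$ and $VH^p\ge IH^p\gtrsim1$. So (11), (12) and Minkowski's inequality give
$$(\mathrm EW^4)^{1/4}\lesssim\hat a_g\sqrt{VH^p}.$$

By (10) and (12), $\mathrm EF(\theta)=\int_{\rm cell}(f_g-\theta)\omega_\theta$ for a weight $\omega_\theta\asymp S$. This continuous function has a zero in $[-1,1]$. Its absolute value at the minimizer of $|F|$ is therefore at most $2W$. Throughout the cell, it follows that $|\hat f_g-f_g|\lesssim H^s+W/(SH^p)$. Using (16),
$$\mathrm E\int|\hat f_g-f_g|^3\lesssim\{H^s+(IH^p)^{-1/2}\}^3\lesssim N^{-3/(2+\gamma)}\le N^{-5/(6+2\gamma)}\le\rho. \tag{17}$$

*Step 3: the criterion.* Condition also on the second subsample. For a treated unit, given $(\mathbf u_i,\sigma_i)$, equations (10) and (11) yield
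$$\mathrm EB_i\asymp v_a^3,\qquad|\mathrm E\{A_i-f_t(\mathbf u_i)B_i\}|\le v_a^3|\hat f_t-f_t|^3(\mathbf u_i),\qquad\mathrm E(A_i^2+B_i^2)\lesssim a^2v_a. \tag{18}$$
In particular, $|\mathrm EA_i|\lesssim v_a^3$. The same statements hold for controls at scale $b$.

Abbreviate $S_t=S_t(a)$ and $S_c=S_c(b)$, and likewise for $V$. Let $\mathbf x(\mathbf u)$ be an orthonormal basis of $\mathcal V$, and write
$$\frac{\mathrm{CV}(\theta^\top\mathbf x)}{(1-1/n')S_tS_ch^p}=\theta^\top\hat\Gamma\theta-2\theta^\top\hat{\mathbf y}.$$
Thus $\hat\Gamma$ and $\hat{\mathbf y}$ are the normalized sums of $B_iB_j\mathbf x(\mathbf u_i)\mathbf x(\mathbf u_i)^\top$ and $(A_iB_j-B_iA_j)\mathbf x(\mathbf u_i)$.

Let $\beta_g$ be the density of the measure $E\mapsto n'\mathrm E[\mathbf 1(T=g,\mathbf u\in E)B]$. By (12) and (18), $\beta_g\asymp S_g$. Hence
$$\omega(\mathbf u):=\frac{\beta_t(\mathbf u)\int_{{\rm cell}(\mathbf u)}\beta_c}{S_tS_ch^p}\asymp1.$$
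Put $\Gamma=\int\mathbf x\mathbf x^\top\omega$ and $\mathbf y=\int\mathbf x\Delta\omega$. Since $f_c$ varies by $O(h^s)$ within a cell, (18) gives
$$\mathrm E\hat\Gamma=\Gamma,\qquad|\mathrm E\hat{\mathbf y}-\mathbf y|\lesssim h^s+\sum_g\int|\hat f_g-f_g|^3.$$

Each entry of $\hat\Gamma$ and $\hat{\mathbf y}$ is a U-statistic of order two. Apply Hoeffding's decomposition with (12) and (18). Before normalization, the two linear terms have variances $O(a^2V_tS_c^2h^{2p})$ and $O(b^2V_cS_t^2h^{2p})$. The degenerate term has variance $O((a^2+b^2)V_tV_ch^p)$. After normalization, the variance is at most a constant times
$$\frac1{I_t(a)}+\frac1{I_c(b)}+\frac{a^{-2}+b^{-2}}{I_t(a)I_c(b)h^p}\le2\,\mathcal E(a,b,h).$$
By (16), (17) and Markov's inequality, we have $|\hat\Gamma-\Gamma|+|\hat{\mathbf y}-\mathbf y|\lesssim\rho$ except with further probability $\alpha/2$.

*Step 4: conclusion.* On this event, for large $N_0$, the eigenvalues of $\hat\Gamma$ are of order one. The vector $\theta^*=\Gamma^{-1}\mathbf y$ is bounded, so $\mathbf e=\hat{\mathbf y}-\hat\Gamma\theta^*$ satisfies $|\mathbf e|\lesssim\rho$. Up to an additive constant, the normalized criterion is
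$$(\theta-\theta^*)^\top\hat\Gamma(\theta-\theta^*)-2\mathbf e^\top(\theta-\theta^*).$$
Comparing a minimizer $\hat\theta$ with any feasible $\theta$ gives $|\hat\theta-\theta^*|\lesssim|\theta-\theta^*|+\rho$.

The function $\theta^{*\top}\mathbf x$ is the $\omega$-weighted projection of $\Delta$ on $\mathcal V$. Since $\omega\asymp1$, we have $\|\theta^{*\top}\mathbf x-\Delta\|\lesssim\|\theta^\top\mathbf x-\Delta\|$. The triangle inequality finishes the proof. ∎

### S3. Proofs of the Corollaries and Theorem 3

*Proof of Corollary 1.* Apply Theorem 1 with $\alpha=1/4$ and $d_1=-d_2\in\mathcal V$ of norm one. The two error probabilities of any test sum to at least $3/4$. Every estimator therefore has error at least $\varepsilon r$ with probability at least $3/8$ under some law. Taking $\bar\sigma=\infty$ gives the lower bound for $\mathcal P$.

The upper bound $\rho$ follows from Theorem 2 with $\mathcal C=\mathcal V$. If $N<N_0$, then $\rho\asymp1$ and the zero estimator suffices.

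In a randomized experiment, regress $Y$ on $\mathbf x$ in each group. The population coefficients are $\int\mathbf xf_g$, and their difference represents $\Delta$. The sample Gram matrices, divided by $n$, converge in probability to half the identity. The scores at the population coefficients, divided by $n$, have mean zero and variance $O(\bar\sigma^2/n)$. This gives error $O(\bar\sigma/\sqrt n)$ for large $n$. For bounded $n$, the zero estimator again suffices. ∎

*Proof of Corollary 2.* On the event of Theorem 2, every correct candidate is within $C\rho$ of $\Delta$. Applying the theorem to the convex hull of all candidates shows that $\hat\Delta(\hat{\mathbf w})$ is within $(C^2+C)\rho$. Enlarge $C$ to cover both bounds. Then
$$(1-\hat w_\Delta)\hat\xi\le\Big\|\sum_{k\text{ incorrect}}\hat w_k(\hat\Delta^k-\Delta)\Big\|\le2C\rho,$$
which is (i).

For (ii), let $d_k$ span $\mathcal V_k$, and apply Theorem 1 with $\alpha=1/4$ and $\bar\sigma=\infty$. Under the $k$-th prior, model $k$ is correct and the other model is at distance $\asymp\rho$. The test that selects model 1 when $\hat w_1>1/2$ errs with probability at least $3/8$ under one of the priors. Each such error implies $\hat w_\Delta\le1/2$. ∎

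*Proof of Theorem 3.* The lower bound is Case A of Section S1, with $\bar\sigma=\sqrt{n/N}$ and $d_1=-d_2=1$.

For the upper bound, we may assume $N\ge N_0$. Take $\alpha=1/4$ and $a=\hat a_t$. By (16), $I_t(a)\gtrsim N$ with probability at least $7/8$. On the second subsample, let $\hat\theta\in[-2,2]$ minimize the absolute value of
$$F(\theta)=\sum_{T_i=t}\psi_a(Y_i-\theta)-\sum_{T_i=c}\psi_a(Y_i).$$
Randomization and the common noise law give $\mathrm EF(\Delta)=0$ and $V_t(a)=V_c(a)$. Since $|f_t-\theta|\le3$, equation (10) shows that $\mathrm EF$ has derivative at most $-S_t(a)/4$.

As in Step 2 of Section S2, now using second moments, $W=\sup_\theta|F-\mathrm EF|$ satisfies $\mathrm EW^2\lesssim a^2V_t(a)$. Hence $|\hat\theta-\Delta|\le8W/S_t(a)$. With conditional probability at least $7/8$, this is $O(I_t(a)^{-1/2})=O(N^{-1/2})$. ∎

## References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

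Chierichetti, F., A. Dasgupta, R. Kumar and S. Lattanzi (2014). Learning entangled single-sample Gaussians. *Proceedings of SODA*.

Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and G. Valiant (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proceedings of STOC*. arXiv:2312.02417.

Gao, Z. and Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Han, Y., A. Shetty and J. Shkrob (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Holland, P. W. and R. E. Welsch (1977). Robust regression using iteratively reweighted least-squares. *Communications in Statistics* 6, 813–827.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

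Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

Lan, H. and V. Syrgkanis (2024). Causal Q-aggregation for CATE model selection. *Proceedings of AISTATS*. arXiv:2310.16945.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liang, Y. and H. Yuan (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *Proceedings of COLT*. arXiv:2007.05557.

Liu, S. and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

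Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Rolling, C. A. and Y. Yang (2014). Model selection for estimating treatment effects. *Journal of the Royal Statistical Society, Series B* 76, 749–769.

Shi, P., X. Zhang and W. Zhong (2023). Estimating conditional average treatment effects with heteroscedasticity by model averaging and matching. arXiv:2304.06960.

Zhao, Z., X. Zhang, G. Zou, A. T. K. Wan and G. K. F. Tso (2023). Model averaging for estimating treatment effects. *Annals of the Institute of Statistical Mathematics*.
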